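# Paying for Addresses: Sharp Depth–Memory Trade-offs for Pooled Virtual Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A virtual node that routes $n$ labels from an alphabet of size $C$ must carry $n\log C$ bits. This essentially suffices when identifiers are fixed in advance. We ask what is needed when every graph has fresh keys and the global state is built by pooling. For any fixed number $L$ of layers, the optimal total size is
$$(1+o(1))\,n\Big[\log C+\big(1-\tfrac1C\big)\log^{(L)}n\Big]$$
bits, where $\log^{(L)}$ is the $L$-fold iterated logarithm. The lower bound holds for every commutative and associative pooling operation, with arbitrary write and read maps. Modular sums attain it. Recovering the multiplicities of replicated sources obeys the same iterated-logarithm law. The proof also gives the leading constant of bounded-round sparse set disjointness at every fixed error probability, sharpening the constant-factor bounds of Sağlam and Tardos.

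## 1 Introduction

Oversquashing occurs when many signals must pass through few states [1]. The Two-Radius task [2] shows that it can occur at distance two. Marcoccia [3] uses this task to study the memory of a virtual node (VN). His Theorem 2.1 bounds the size of the memory by counting labelings, and his Theorem 3.6 gives a matching addressable construction.

That construction uses a public partition of the identifiers, so each source knows in advance where to write. The semantic-routing experiment in [3] removes this convenience by drawing new keys for every graph. Does the counting bound remain attainable?

There is a reason to expect so. Each target already holds its key, and an encoder that sees the whole source set can store the labels without storing the keys [4, 5]. A VN is more restricted. Each source chooses its message without seeing the others, and the messages are pooled. Sources learn about one another only in later layers.

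We show that this restriction forces the memory to store information about the keys, and we determine how much.

**Contributions.**

- **The cost of fresh addresses.** With $L$ pooled layers, addresses cost $(1-1/C)\log^{(L)}n$ bits per source to leading order, in addition to the labels (Sections 2 and 3).
- **Multiplicities.** Counts can be recovered at the same depth with at most $(1+o(1))\log^{(L)}n$ address bits per key, although no source knows its own count (Section 4).
- **A sharp communication bound.** Disjointness of $n$-element sets with $L$ messages and error $\gamma$ costs $\big(\frac{1-2\gamma}{1-\gamma}+o(1)\big)n\log^{(L)}n$ bits (Section 5).

## 2 Pooled Memory and Fresh Keys

Logarithms are binary. Write $\lambda_0=n$ and $\lambda_{j+1}=\log\lambda_j$, so that $\lambda_L=\log^{(L)}n$.

**Fresh-key Two-Radius.** Keys $k_1,\ldots,k_n$ are drawn independently from an atomless law $\nu$ on a standard Borel space. Up to a measure isomorphism, $\nu$ is uniform on $[0,1)$. Labels $v_i$ are independent and uniform on $\{0,\ldots,C-1\}$, independently of the keys. Source $i$ holds the *item* $x_i=(k_i,v_i)$. Target $i$ holds $k_i$ and must output $v_i$. A memory *fails* if any target is wrong.

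**Definition 2.1 (Pooled memory).** An $L$-layer pooled memory consists of finite commutative monoids $(G_\ell,\oplus)$ and measurable maps $\psi_\ell,F$. It computes
$$z_\ell=\bigoplus_{i=1}^n\psi_\ell(x_i,z_1,\ldots,z_{\ell-1})\in G_\ell,\qquad \widehat v_j=F(k_j,z_1,\ldots,z_L).$$
Its *size* is $B=\sum_\ell\log|G_\ell|$.

**What the definition covers.** Fixed-point sums, modular sums and maxima are all allowed. It therefore includes the additive and multiplicative memories of [3] with fixed-point accumulators. For a multiplicative memory, $z_\ell$ is the pair $(\widetilde S,Z)$. Normalization, anchors and node updates are absorbed into the maps.

Central nodes count as further factors of $G_\ell$. If targets also write, each source can include its target's message in its own. Noisy keys are covered by the lower bound, since the noise can be made part of $k_i$. Shared randomness can be fixed by averaging.

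**Theorem 2.2 (Depth–memory trade-off).** *Put*
$$\Gamma=\log C+(1-1/C)\lambda_L.$$
*For every $\varepsilon>0$ there are $\gamma,c>0$ such that the following hold for large $n$, uniformly over $2\le C\le n^2$ and $L\ge1$ with $\lambda_L\ge2$.*

*(i) Every $L$-layer pooled memory with failure probability at most $\gamma$ has $B\ge(1-\varepsilon)n\Gamma-cn$.*

*(ii) Some $L$-layer memory that pools by modular sums has $B\le(1+\varepsilon)n\Gamma+cn$ and failure probability $o(1)$.*

For fixed $L$ and vanishing failure probability, the optimum is therefore $(1+o(1))n\Gamma$. With $C=n$, one layer needs $(2+o(1))n\log n$ bits, twice the counting bound, while two layers attain the counting bound to leading order. For fixed $C$, no fixed depth comes within a constant factor of it.

| Setting (fixed $C$, a power of two) | Bits per source |
|---|---|
| Public identifiers, one pooled layer [3] | $O(1)$ |
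| Fresh keys, unrestricted set encoder [4, 5] | $\log C+o(1)$ |
| Fresh keys, one sequential pass [6] | $O(\log\log n)$ |
| Fresh keys, $L$ pooled layers (Theorem 2.2) | $(1-1/C+o(1))\log^{(L)}n$ |

## 3 The Cost of Addressing

### 3.1 Correcting errors layer by layer

The construction adapts the cascade behind Bloomier filters [7]. Every target initially predicts label $0$. In each layer, a source writes only if its target is currently wrong. It writes its label and a hash of its key, and targets with that hash adopt the label.

The first layer has about $(1-1/C)n$ writers. Spending $\log t$ address bits on each leaves about $n/t$ errors. The next layer can spend nearly $t$ bits on each of these at total cost $O(n)$. Each further layer thus removes one logarithm. Appendix A gives the details.

### 3.2 Hiding a repeated key

For the lower bound, we split the sources between two parties. Alice and Bob hold $n_A,n_B\in[\varepsilon n,n]$ independent items. They exchange $L$ alternating messages $y_1,\ldots,y_L$, with Alice first, and may use shared randomness $\omega$. Each message is symmetric in its sender's items. For each $\omega$ there are at most $2^{\beta n}$ transcripts. In this subsection $\nu$ may have atoms and labels may be absent.

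For the analysis, we *pin* the first $r$ items of each party by making them public. The other items are *free*. Let $\tau_\ell$ consist of $\omega$, the pinned items and $y_1,\ldots,y_\ell$. We compare two input laws.

- Under $P$, all items are independent.
- Under $Q$, one uniformly chosen free item of each party receives a common key $k\sim\nu$. Everything else, including the two labels, remains independent.

Let $f_\ell$ be the $\nu$-density, under $P$ and given $\tau_\ell$, of a free key of the sender of $y_\ell$. A small value of $f_1(k)$ means that Alice's first message does little to single out $k$.

**Lemma 3.1 (A repeated key can be hidden).** *For every $\varepsilon\in(0,1)$ there is $\kappa\in(0,1)$ with the following property for large $n$. Suppose that $\lambda_L\ge2$, $1\le\beta\le(\log n)^2$ and*
$$K:=\kappa\lambda_{L-1}/\beta\ge1.$$
*Then there is $r\le\sqrt n$ such that, with $\Theta=\int f_1\mathbf 1\{f_1\le K\}\,d\nu$,*
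$$Q[\mathcal E,\ f_1(k)\le K]\le wP[\mathcal E]+\mathbb E_P(\Theta-w)_++\varepsilon\tag{1}$$
*for every $w\in[0,1]$ and every event $\mathcal E$ determined by $\tau_L$ and the last receiver's items.*

For $w=1$, the right side is $P[\mathcal E]+\varepsilon$. A repeated key therefore goes unnoticed unless the *first* message spends about $\log K\approx\lambda_L$ bits on it.

**Proof sketch.** Under $Q$, a bound on $f_{\ell-1}(k)$ gives an exponentially larger bound on $f_\ell(k)$ with high probability. After truncation at these bounds, the likelihood ratio of the receiver's view is an average over its keys. Pinning makes this average concentrate. Its conditional mean is controlled by the corresponding average one message earlier. The full proof is in Appendix B.

### 3.3 What the first layer must store

Give Alice almost all the sources, and let the parties exchange partial sums. The repeated key now carries two labels. Exchanging them changes no pooled state, so the decoder cannot tell which belongs to the last receiver.

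If both labels let the key stay hidden, the last receiver sees an error half the time. Lemma 3.1 limits how often this can happen. In a typical context, only about one label in $C$ can avoid the address cost. This gives the factor $1-1/C$ and also locates the cost (Appendix C).

**Corollary 3.2 (Optimal width).** *Fix $C$ and $L$. Any pooled memory of size $O(n\lambda_L)$ with vanishing failure probability has*
$$\log|G_1|\ge(1-1/C-o(1))\,n\lambda_L.$$
*Hence $(1-1/C+o(1))n\lambda_L$ is also the optimal size of the widest layer.*

**Scope.** We count accumulator bits before any post-processing. A network that pools into a larger state and then compresses it is charged for the larger state. Floating-point addition is not associative and lies outside Definition 2.1. The results are asymptotic and concern representation. They do not show that training finds the construction.

## 4 Recovering Multiplicities

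The multiplicity-aware task of [3] also asks how many sources support each answer. Fix $A\ge2$. Source $i$ now appears in $c_i$ identical copies, where the $c_i$ are independent and uniform on $\{1,\ldots,A\}$. No copy is told $c_i$, and target $i$ must output $(v_i,c_i)$.

The construction of Section 3.1 no longer applies, because a source cannot check its target's answer. A hash cell of count two may contain two copies of one key or two different keys.

**Theorem 4.1 (Support at the same depth).** *Fix $A$ and $L$, and let $1\le C\le n$. The optimal size for vanishing failure probability satisfies*
$$(1-o(1))\Big[\log C+\big(1-\tfrac1{AC}\big)\lambda_L\Big]\le\frac Bn\le(1+o(1))\big[\log C+\lambda_L\big].$$

Sources in a cell of count $c$ write finer addresses *modulo $c$*. If they are copies of one key, their messages cancel. Only true collisions remain in the pooled sum, and these are rare (Appendix A.3).

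## 5 Sparse Set Disjointness

Alice and Bob each hold at most $n$ elements of $[N]$ and must decide whether their sets intersect. Let $R_{L,\gamma}(n,N)$ be the least worst-case communication of a public-coin protocol with error at most $\gamma$ on every input. The protocol has $L$ alternating prefix-free messages, and the last receiver answers. Sağlam and Tardos [8] proved that the order of growth is $n\log^{(L)}n$. Lemma 3.1 gives the constant.

**Theorem 5.1 (Leading constant).** *Fix $L\ge1$ and $\gamma\in(0,1/2)$. If $n\to\infty$ and $N/n^2\to\infty$, then*
$$R_{L,\gamma}(n,N)=\Big(\frac{1-2\gamma}{1-\gamma}+o(1)\Big)\,n\log^{(L)}n.$$

At error $1/3$ the constant is $1/2$ for every $L$. The proof is in Appendix D.

## 6 Related Work

**Virtual nodes and pooling.** The tasks, the counting bound and the distinction between addressing and support come from [2, 3]. Communication arguments have been used for message passing [9] and for permutation-invariant networks [10]. Feldman et al. [11] compare unordered aggregation with streaming in general.

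**Retrieval.** Storing labels without keys is the retrieval problem. Static structures have $o(n)$ redundancy [4, 5]. For short labels, structures that support insertions have redundancy $\Theta(n\log\log n)$; see [6] and the tight bounds of Kuszmaul et al. [12]. One pooled layer costs exponentially more per key than this, and three pooled layers cost less. Our label construction combines known ideas: the cascade of [7], the parameter schedule of [8], and linear compression of sums [13].

**Disjointness.** Alternating filtering is due to Håstad and Wigderson [14]. The iterated-logarithm trade-off is due to Sağlam and Tardos [8] and, for polynomially small error, Brody et al. [15]. Huang et al. [16] treat very small error. These bounds hold up to constant factors. Braverman et al. [17] obtain the constant $2/\ln2$ with unrestricted rounds and vanishing error. We know of no earlier sharp constant for each fixed number of rounds. Our pinning step is the conditioning argument of Montanari [18] and Raghavendra and Tan [19]. The new steps are the likelihood-ratio recursion in Lemma 3.1 and the label exchange in Appendix C.

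## 7 Discussion and Conclusion

With fresh keys, a pooled memory must store addresses as well as labels. Each extra layer replaces the address cost per source by its logarithm, and no choice of pooling monoid improves the leading constant.

Two cases remain open. Our sharp memory bound requires small failure probability, and we do not determine the constant at failure probability $1/2$, for example. For multiplicities, the two bounds agree when $C\to\infty$, but for fixed $C$ their coefficients differ by $1/(AC)$.

## A Constructions

Throughout the appendices, $\varepsilon$ is small and fixed and $n$ is large. Since $\lambda_L\ge2$, we have $L\le\log^*n$ and $\lambda_{j-1}\ge2\lambda_j$ for $1\le j\le L$.

### A.1 Compressing a sum

Let $\mathcal T\subset\mathbb Z_q^N$, and let $p$ be the least prime factor of $q$. Choose $\Phi\in\mathbb Z_q^{D\times N}$ uniformly. For $u\ne u'$, the coordinates of $\Phi(u-u')$ are independent and uniform on a nontrivial subgroup. Hence $\Pr[\Phi u=\Phi u']\le p^{-D}$.

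Take $D=\lceil\log(n|\mathcal T|)/\log p\rceil$. By a union bound, any $u\in\mathcal T$ independent of $\Phi$ can be recovered from $\Phi u$ with probability at least $1-1/n$. This *sketch* has size at most
$$\frac{\log q}{\log p}\log(n|\mathcal T|)+\log q.\tag{2}$$
If $u$ is a sum of source messages, so is $\Phi u$. We use independent matrices for different sketches.

### A.2 Proof of Theorem 2.2(ii)

Set
$$t_\ell=\frac{\lambda_{L-\ell}^{1+\varepsilon}}{\varepsilon},\quad m_1=\big\lceil(1-\tfrac1C)n+n^{2/3}\big\rceil,\quad m_{\ell+1}=\Big\lceil\frac{2n}{t_\ell}\Big\rceil,\quad N_\ell=\lceil m_\ell t_\ell\rceil.$$
Successive mixed-radix digits of $k\in[0,1)$ give independent uniform hashes $h_\ell(k)\in[N_\ell]$.

All predictions start at $0$. A source is a *writer* in layer $\ell$ if its target's current prediction is wrong. It can check this from its item and the earlier states. The layer sketches the histogram of the writers' pairs $(h_\ell(k),v)$, modulo a prime in $(n,2n]$. A target whose hash occurs adopts the least label paired with it. Other targets keep their predictions.

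**Correctness.** With probability $1-o(1)$, the first layer has at most $m_1$ writers. Condition on the labels and on the hashes and sketches before layer $\ell$. Suppose this layer has at most $m_\ell$ writers.

If its sketch is decoded correctly, a key is wrong afterwards only if it shares its hash with a different key that writes. Let $X$ count ordered pairs $(i,j)$ with $i\ne j$, equal hashes, and $j$ a writer. Then $\mathbb EX\le n/t_\ell$. Collision events for distinct unordered pairs are pairwise independent, and each is counted at most twice. Hence $\operatorname{Var}X\le2n/t_\ell$.

For $\ell<L$, Chebyshev's inequality gives $\Pr[X>m_{\ell+1}]\le2t_\ell/n=n^{-1+o(1)}$. For $\ell=L$, Markov's inequality gives $\Pr[X\ge1]\le n^{-\varepsilon}$. Including sketch errors, the failure probability is $o(1)$.

**Size.** The number of histograms with at most $m_\ell$ writers is
$$\binom{N_\ell C+m_\ell}{m_\ell}\le(9Ct_\ell)^{m_\ell}.$$
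By (2), layer $\ell$ needs $m_\ell\log(9Ct_\ell)+O(\log n)$ bits. For $\ell=1$ this is at most $(1+\varepsilon)n\Gamma+O_\varepsilon(n)$. The other layers together need at most
$$\sum_{j=1}^{L-1}3\varepsilon n\lambda_j^{-1-\varepsilon}\big(\log C+2\lambda_j+O_\varepsilon(1)\big)+o(n)\le3\varepsilon n\log C+O_\varepsilon(n).\tag{3}$$
Fix the matrices by averaging and rescale $\varepsilon$. ∎

### A.3 Proof of Theorem 4.1

For the lower bound, regard $(v_i,c_i)$ as one label and let a single source write the sum of the $c_i$ identical messages. Theorem 2.2(i) applies with $AC$ labels.

For the upper bound, keep $t_\ell$ and $m_2,\ldots,m_L$ from A.2. Let $N_\ell$ now be the least power of two that is at least $nt_\ell$. The *level-$\ell$ intervals* are the dyadic intervals of length $1/N_\ell$. A key is *crowded* at level $\ell$ if its interval contains another key. By the collision estimate above, with probability $1-o(1)$, at most $m_{\ell+1}$ keys are crowded at each level $\ell<L$, and none at level $L$.

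We maintain the following invariant. After layer $\ell$, all nodes know a family of disjoint intervals of level at most $\ell$, called *cells*, that covers the keys. They know the number of sources of each label in each cell. All keys in one cell lie in a single level-$\ell$ interval.

Layer 1 sketches the histogram of (level-1 interval, label) pairs modulo a prime $q\in(An,2An]$. The occupied intervals become the cells. There are at most $\binom{N_1AC+n}{n}$ histograms, so this costs $n[\log C+(1+\varepsilon)\lambda_L+O_{A,\varepsilon}(1)]$ bits.

For $\ell\ge2$, call a cell *plausible* if it has one label and count $c\le A$. Layer $\ell$ sketches one histogram of (level-$\ell$ interval, label) pairs for each modulus $2,\ldots,A,q$. Sources in a plausible cell of count $c\ge2$ write modulo $c$. Those in a cell of count one stay silent. All others write modulo $q$.

A plausible cell whose keys lie in one level-$\ell$ interval contributes zero and is kept. In any other plausible cell, all finer counts are below $c$, so their residues reveal them exactly. Such cells, and all implausible cells, are replaced by their occupied level-$\ell$ intervals. This preserves the invariant.

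A cell with a nonzero contribution contains at least two keys, all crowded at level $\ell-1$. Each histogram therefore lies in a fixed set of size at most
$$\binom{N_\ell AC+m_\ell}{m_\ell}\le(9ACt_\ell^2)^{m_\ell},$$
where we used $N_\ell/m_\ell\le t_\ell t_{\ell-1}\le t_\ell^2$. By (2), these layers cost $O_A(1)$ times the bound in (3).

After layer $L$ each cell contains one key, and its target reads off the label and count. Let $\varepsilon\to0$ slowly. ∎

## B Proof of Lemma 3.1

Unmarked expectations and all mutual informations are under $P$. Integrals are with respect to $\nu$. Put
$$R=\lfloor\sqrt n\rfloor,\qquad u_0=\varepsilon n/2,\qquad\sigma=2\beta/\varepsilon.$$
For any $r\le R$, each party has at least $u_0$ free items.

**Step 1: pinning.** Fix a party, with items $x_1,x_2,\ldots$, and a round $\ell$. Put $T=(\omega,y_1,\ldots,y_\ell)$ and $d_r=I(x_{r+1};T,x_{\le r})$. Symmetry and the chain rule give
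$$d_{r+1}-d_r=I(x_{r+1};x_{r+2}\mid T,x_{\le r})\ge0.$$
Since the items are independent, $\sum_rd_r$ is the information that $T$ carries about this party's input. It is at most $\beta n$. Monotonicity then gives $d_R\le\beta n/u_0=\sigma$.

Sum the increments over both parties and all rounds. For some $r<R$, all $2L$ increments are at most $\iota=2L\sigma/R$. Fix this $r$.

Given $T$, the parties' inputs are independent. Conditioning on the other party's pinned items therefore changes none of these quantities. For every $\ell$, and any two free keys $k_i,k_j$ of one party, we obtain
$$\mathbb E\int f_\ell\log f_\ell\le\sigma,\qquad I(k_i;k_j\mid\tau_\ell)\le\iota\le n^{-1/2+o(1)}.\tag{4}$$

**Step 2: change of measure.** Given $\tau_0$, the free inputs that produce $y_1,\ldots,y_\ell$ form a product of two symmetric sets. If $\mathcal A$ is the sender's set, then
$$f_\ell(k)=P[\mathcal A\mid k_i=k]/P[\mathcal A].$$
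Transcripts of $P$-probability zero can be ignored under $Q$ too, because each party has the same marginal law under $P$ and $Q$.

Under $Q$, condition on the receiver's items and on which of them has the common key $k$. The probability of $\mathcal A$ is then $f_\ell(k)P[\mathcal A]$. Let $V_\ell$ consist of $\tau_\ell$ and the receiver's items. For every $g\ge0$,
$$\mathbb E_Q\,g(V_\ell,k)=\mathbb E\big[\operatorname{avg}_j f_\ell(k_j)\,g(V_\ell,k_j)\big],\tag{5}$$
where the average runs over the receiver's free keys.

Message $y_\ell$ does not change the receiver's set. Given $\tau_\ell$, each of these keys therefore has density $f_{\ell-1}$, with $f_0=1$.

**Step 3: truncation.** Put $K_1=K$ and $K_\ell=\lambda_{L-\ell}^{1/20}$ for $2\le\ell\le L$. Let $\chi_\ell(k)$ indicate that $f_j(k)\le K_j$ for all $1\le j\le\ell$.

Since $x\log x\ge-1$, every density $f$ and every $H\ge1$ satisfy
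$$\log H\int f\,\mathbf 1\{f>H\}\le1+\int f\log f.\tag{6}$$
For $\ell\ge2$, equations (4)–(6) give
$$Q[\chi_{\ell-1}(k)=1,\ \chi_\ell(k)=0]=\mathbb E\int f_\ell f_{\ell-1}\chi_{\ell-1}\mathbf 1\{f_\ell>K_\ell\}\le\frac{(\sigma+1)K_{\ell-1}}{\log K_\ell}.$$
Summing over $\ell$ yields
$$Q[f_1(k)\le K,\ \chi_L(k)=0]\le20(\sigma+1)\Big(\frac K{\lambda_{L-1}}+\sum_{j=1}^{L-2}\lambda_j^{-19/20}\Big)=O(\kappa/\varepsilon).\tag{7}$$
For the last step, the sum is either empty or $O(\lambda_{L-2}^{-19/20})=O(1/\lambda_{L-1})$, and $K\ge1$.

**Step 4: the likelihood-ratio recursion.** Let $W_\ell$ be the average of $f_\ell\chi_\ell$ over the free keys of the receiver of $y_\ell$. Its conditional mean is
$$\overline W_\ell=\mathbb E[W_\ell\mid\tau_\ell]=\int f_\ell f_{\ell-1}\chi_\ell.$$
In particular, $\overline W_1=\Theta$.

For $\ell\ge2$, the keys in $W_{\ell-1}$ belong to the sender of $y_\ell$. They have density $f_\ell$ given $\tau_\ell$. Thus
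$$\overline W_\ell\le\int f_\ell f_{\ell-1}\chi_{\ell-1}=\mathbb E[W_{\ell-1}\mid\tau_\ell].$$
The function $x\mapsto(x-w)_+$ is convex, nondecreasing and 1-Lipschitz. Jensen's inequality and induction give
$$\mathbb E(W_L-w)_+\le\mathbb E(\Theta-w)_++\sum_{\ell=1}^L\mathbb E|W_\ell-\overline W_\ell|.\tag{8}$$

**Step 5: concentration.** Given $\tau_1$, Bob's free keys are independent. Also $\int f_1^2\chi_1\le K\le\kappa n$. Hence
$$\mathbb E(W_1-\overline W_1)^2\le K/u_0\le2\kappa/\varepsilon.$$

For $\ell\ge2$, the terms of $W_\ell$ lie in $[0,n^{1/20}]$. The conditional covariance of two terms is at most $n^{1/10}$ times the total variation distance between the joint conditional law of their keys and the product of its marginals. By Pinsker's inequality and (4), this distance has mean at most $\sqrt\iota$. Therefore
$$\mathbb E(W_\ell-\overline W_\ell)^2\le n^{1/10}(1/u_0+\sqrt\iota)\le n^{-3/20+o(1)}.$$
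The sum in (8) is thus at most $\sqrt{2\kappa/\varepsilon}+o(1)$.

Finally, (5) gives
$$Q[\mathcal E,\ \chi_L(k)=1]=\mathbb E[\mathbf 1_{\mathcal E}W_L]\le wP[\mathcal E]+\mathbb E(W_L-w)_+.$$
Combine this with (7) and (8), and choose $\kappa$ small enough in terms of $\varepsilon$. ∎

## C Proofs of Theorem 2.2(i) and Corollary 3.2

Consider a deterministic memory with failure probability at most $\varepsilon$. We may assume $B\le n\Gamma$. Put $\beta=2\Gamma\le6\log n$, and take $K$ from Lemma 3.1. Then
$$\log K=\lambda_L-\log(2\Gamma/\kappa)\ge\lambda_L-\varepsilon\Gamma-O_\varepsilon(1).\tag{9}$$
If $K<1$, then $\lambda_L\le\varepsilon\Gamma+O_\varepsilon(1)$, and Fano's bound $B\ge(1-\varepsilon)n\log C-1$ suffices. Assume from now on that $K\ge1$.

**Simulation.** Give Bob $\lceil\varepsilon n\rceil$ items and Alice the rest. Alice first sends her partial sum for layer 1. For $\ell\ge2$, message $y_\ell$ contains its sender's partial sums for layers $\ell-1$ and $\ell$. By induction, the receiver of $y_\ell$ can compute $z_1,\ldots,z_\ell$, and hence the next message.

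The protocol is symmetric and has at most $2^{2B}\le2^{\beta n}$ transcripts. Let $\mathcal E$ be the event that some item of the last receiver is decoded wrongly. This party can check $\mathcal E$, and $P[\mathcal E]\le\varepsilon$. Lemma 3.1 with $w=1$ gives
$$Q[\mathcal E,\ f_1(k)\le K]\le2\varepsilon.\tag{10}$$

**Exchanging labels.** Under $Q$, let $v$ and $v'$ be Alice's and Bob's labels at the common key. Condition on the two chosen positions and on all input data except $v,v'$. Let $\Lambda$ be the set of values of $v$ for which Alice's first message gives $f_1(k)\le K$. This set depends only on the conditioned data. Put $\rho=|\Lambda|/C$. Since Alice's marginal law is unchanged,
$$\mathbb E_Q\rho=\mathbb E_P\Theta=:\theta.$$

Take distinct $a,a'\in\Lambda$. The choices $(v,v')=(a,a')$ and $(a',a)$ give the same multiset of items. They therefore give the same states $z_1,\ldots,z_L$ and the same output at $k$. The last receiver's label differs between the two choices, so $\mathcal E$ occurs in at least one. In both, $f_1(k)\le K$. By Jensen's inequality,
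$$Q[\mathcal E,\ f_1(k)\le K]\ge\tfrac12\mathbb E_Q\big[\rho(\rho-1/C)\big]\ge\tfrac12\theta(\theta-1/C).$$
With (10), this gives $\theta\le1/C+2\sqrt\varepsilon$. By (6), each free key of Alice satisfies
$$I(k_i;\tau_1)=\mathbb E\int f_1\log f_1\ge(1-1/C-2\sqrt\varepsilon)\log K-1.\tag{11}$$

**Adding the label cost.** Alice has $u\ge(1-2\varepsilon)n$ free items, with keys $\mathbf k$ and labels $\mathbf v$. Let $Y$ consist of all other items, and put $U=(y_1,z_2,\ldots,z_L)$. Then $U$ takes at most $2^B$ values, and $(U,Y)$ determines $\tau_1$ and every pooled state. Under $P$,
$$B\ge I(\mathbf k;U\mid Y)+I(\mathbf v;U\mid\mathbf k,Y).$$
The keys are independent of one another and of $Y$, so the first term is at least $uI(k_i;\tau_1)$. The triple $(U,\mathbf k,Y)$ determines $\mathbf v$ with error at most $\varepsilon$. By Fano's inequality, the second term is at least $(1-\varepsilon)u\log C-1$.

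Using (9), (11) and $1-1/C\ge1/2$, we obtain
$$B\ge(1-O(\sqrt\varepsilon))\,n\Gamma-O_\varepsilon(n).$$
Rescaling $\varepsilon$ proves Theorem 2.2(i).

**The first layer.** For Corollary 3.2, run the same argument with $\beta=\max\{1,2B/n\}=O(\lambda_L)$. Then $\log K=(1-o(1))\lambda_L$. Since $y_1\in G_1$, we have $\log|G_1|\ge uI(k_i;\tau_1)$, and (11) gives the bound as $\varepsilon\to0$. If every layer has at most $n\lambda_L$ bits, the total size is $O(n\lambda_L)$, so the bound applies to the widest layer. Theorem 2.2(ii) matches it. ∎

## D Proof of Theorem 5.1

**Lower bound.** Consider a protocol of cost $B$. We may assume $B\le n\lambda_L$. Each party draws $n$ independent uniform keys from $[N]$ and runs the protocol on the resulting set. Apply Lemma 3.1 with $\beta=\lambda_L$, so that $\log K=(1-o(1))\lambda_L$.

Let $\mathcal E$ be the answer "intersecting". Then $Q[\mathcal E]\ge1-\gamma$ and $P[\mathcal E]\le\gamma+n^2/N$.

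With probability at least $1-1/n$, the first message has conditional probability at least $2^{-B}/n$ given $\tau_0$. For such a message, superadditivity of relative entropy with respect to a product law gives
$$(n-r)\int f_1\log f_1\le B+\log n.$$
By (6), there is a deterministic $w\in[0,1]$ with
$$w\ge1-\frac B{n\lambda_L}-o(1),\qquad P[\Theta<w]\le1/n.$$
Now use (1), together with $Q[f_1(k)>K]=1-\mathbb E\Theta$ and $(\Theta-w)_+=\Theta-w+(w-\Theta)_+$. This yields
$$1-\gamma\le Q[\mathcal E]\le1-w+w\gamma+\varepsilon+o(1).$$
Hence $w\le(\gamma+\varepsilon)/(1-\gamma)+o(1)$, and
$$\frac B{n\lambda_L}\ge\frac{1-2\gamma-\varepsilon}{1-\gamma}-o(1).$$

**Upper bound.** We tune the protocol of [8, 14]. Alice first keeps each of her elements independently with probability $\rho=\frac{1-2\gamma}{1-\gamma}+\varepsilon<1$. Use the parameters of A.2 with $m_1=\lceil\rho n+n^{2/3}\rceil$, and independent public random functions $h_\ell:[N]\to[N_\ell]$.

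In round $\ell$, the sender transmits the set of hashes of its surviving elements. The receiver discards every element whose hash is absent. A sender with more than $m_\ell$ survivors instead declares overflow.

The last receiver answers "intersecting" if there was an overflow or if it has a survivor. Otherwise it gives that answer with probability $\gamma-\varepsilon/2$.

On disjoint sets, the collision estimate of A.2 shows that an overflow or a final survivor has probability $o(1)$. The error is then at most $\gamma$. On intersecting sets, a common element that Alice keeps is never discarded. The error is at most
$$(1-\rho)(1-\gamma+\varepsilon/2)\le\gamma.$$
The count in A.2, without labels, bounds the communication by $(1+\varepsilon)\rho n\lambda_L+O_\varepsilon(n)$. Let $\varepsilon\to0$ in both bounds. ∎
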